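# The Size of Inductive Reachability Witnesses for Counting Loops

Claude

*Autonomous unpublished manuscript*

Inductive Reachability Witnesses (IRWs) prove that a program reaches a target, and they are synthesized from a template of $k$ inequalities of degree $d$. The cost of synthesis depends on the template rather than on the length of the path. We ask what determines the template. We study *counting loops*, which apply an affine map $N$ times to a fixed initial state.

We show that convex witnesses cannot distinguish $N$ iterations from a random number of iterations with bounded mean residual life, and that they lose nothing else. Consequently, if $\rho$ is the growth rate of the loop, a linear IRW for some bounded target exists when $\rho<N/(N-1)$, and none exists when $\rho>N/(N-1)$. For polynomial witnesses, consider the loop $y:=\rho y$ with $1<\rho\le e$. Proving any upper bound on $y$ requires $kd^2=\Omega(N\ln\rho)$. This is tight up to a constant factor for all $d\ge2$ and $k\ge4$, provided the bound to be proved is loose by a constant factor in the exponent. For general counting loops in fixed dimension, we obtain bounds that match up to a polynomial when $\rho\le e$. In particular, a doubling loop of size $O(\log N)$ needs a template with $\Omega(N)$ coefficients.

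## 1 INTRODUCTION

***Reachability Witnesses.*** An IRW [Asadi et al. 2020] consists of a set of states that an execution can remain in until it hits the target, and a ranking function that forces it to make progress. Every reachable target has an IRW, since the path itself is one. The method is attractive because a witness can be far smaller than the path. For example, Asadi et al. handle five nested loops of more than $10^9$ iterations each, using five linear inequalities per location.

***Previous Works on Templates.*** Like constraint-based invariant generation [Colón et al. 2003], IRW synthesis is complete at best relative to a template. Existence questions without a template have been studied for polyhedral invariants, where they are undecidable in general [Monniaux 2026]. It has also been observed that inductive linear reasoning often fails on simple linear loops [Jeannet et al. 2014]. These works do not quantify which loops admit small templates.

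***Our Focus.*** Does a long path force a large witness, and if length is not the obstacle, what is? We consider counting loops, where reachability itself is trivial, so that all difficulty is due to the form of the witness. We mostly ask for very little, namely that the witness prove *some* bound on the final state.

***Our Contributions.*** Let $\rho$ be the growth rate of the loop (Section 2) and $\Lambda=N\ln\max(1,\rho)$ the logarithm of its total growth.

- We characterize the targets that have convex witnesses (Theorem 1).
- We show that linear witnesses for bounded targets have a threshold at $\rho=N/(N-1)$, i.e. at a total growth of about $e$. Above it, no number of inequalities helps (Theorem 2).
- For $y:=\rho y$ with $1<\rho\le e$, we prove that $kd^2=\Theta(1+\Lambda)$ is necessary and sufficient to prove some upper bound on $y$, for all $d\ge2$ and $k\ge4$ (Theorem 3).
- For counting loops with $r$ variables and $\rho\le e$, some bounded target has a witness with $kd^2=O(1+\Lambda)$ for any $d\ge3$ and $k\geq 4$, and every such witness has $2kd\ge\Lambda^{\Omega(1/r)}$ (Theorem 4).

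The lower bounds apply to witnesses with arbitrary real coefficients, so they hold for every synthesis algorithm.

***Novelty.*** The tight bound has two new ingredients. The first is that a curve of degree $d$ contains only $O(d^2)$ points with integer abscissas whose ordinates grow *at least* geometrically. The second is an explicit curve of degree $d$ that sustains exponential growth for time $\Omega(d^2)$.

## 2 COUNTING LOOPS AND THEIR WITNESSES

***IRWs.*** An IRW for a set $\mathbf T$ of states is a triple $(\mathbf T^\diamond,f,\epsilon)$ with $\epsilon>0$ and $f:\mathbf T^\diamond\to[0,\infty)$. The set $\mathbf T^\diamond$ contains an initial state, and every $\sigma\in\mathbf T^\diamond\setminus\mathbf T$ has a successor $\sigma'\in\mathbf T^\diamond$ with $f(\sigma')\le f(\sigma)-\epsilon$.

The IRW is *$(d,k)$-polynomial* if, at each location, $\mathbf T^\diamond$ is defined by at most $k$ non-strict inequalities of degree at most $d$, and $f$ is a polynomial of degree at most $d$. It is *linear* if this holds for $d=1$ and some $k$. It is *bounded* if $\mathbf T^\diamond$ is bounded, and *explicitly bounded* if one inequality at each location already defines a bounded set.

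***Counting Loops.*** Fix an affine map $F(x)=Mx+c$ on $\mathbb R^r$, a point $x_0$ and an integer $N\ge2$. All variables are real.

```
I: i = 0 ∧ x = x₀
head: while i ≤ N − 1:
          (i, x) := (i + 1, F(x))
exit:
```

The system has two locations, and `exit` has an identity self-loop. A *target* $T\subseteq\mathbb R^r$ stands for the states at `exit` with $x\in T$. The system is deterministic, so IRWs and their universal variant coincide. Note that a bounded IRW is always an IRW for a bounded target, namely the projection of its set at `exit`.

We write
$$G(i,x)=(i+1,F(x)),\qquad x_j=F^j(x_0),\qquad z_j=(j,x_j),\qquad q=1-1/N,$$
where $j$ ranges over all non-negative integers, including those beyond $N$.

***Growth Rate.*** Let $v=F(x_0)-x_0$ and $V=\operatorname{span}\{M^jv: j\ge0\}$. The affine space $x_0+V$ is invariant under $F$. The *growth rate* $\rho$ is the spectral radius of $M$ on $V$, taken to be $0$ if $V=\{0\}$. We set $\Lambda=N\ln\max(1,\rho)$.

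**Example 1.** *The* scaling loop *has one variable $y$, initially $1$, and body $y:=\rho y$ with $\rho>1$. Its growth rate is $\rho$, and it ends with $y=e^\Lambda$.* □

***Inductive Sets.*** We call $A\subseteq\mathbb R^{1+r}$ *inductive* if $z_0\in A$ and $G(i,x)\in A$ for every $(i,x)\in A$ with $i\le N-1$.

**Lemma 1** (Proof in Appendix A).

*(i) The set at `head` of an IRW for $T$ is inductive, and its points with $i>N-1$ have $x\in T$.*

*(ii) Let $A\subseteq\{i\le N\}$ be inductive and $A\cap\{i>N-1\}\subseteq A'\subseteq\mathbb R\times T$. Then $A$ at `head` and $A'$ at `exit`, with a linear ranking function, form an IRW for $T$.*

## 3 LINEAR WITNESSES

A convex set contains averages of states from different iterations, and the guard sees only the average of their counters. We now determine exactly which averages arise.

***Admissible Counts.*** A random variable $\tau$ with finitely many non-negative integer values is *admissible* if
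$$\mathbb E[\tau-j\mid\tau\ge j]\le N-1\qquad\text{for every } j\ge1\text{ with }\Pr(\tau\ge j)>0.$$
The constant $\tau=N$ is admissible. So is every truncation of the geometric variable with mean $N$. Define
$$C=\{\mathbb E z_\tau:\tau\text{ admissible}\},\qquad X=\{\mathbb E x_\tau:\tau\text{ admissible},\ \mathbb E\tau>N-1\}.$$

**Theorem 1** (Characterization, Proof in Appendix A).

*(i) $C$ is the least convex inductive set. A target $T$ has an IRW with convex sets if and only if $X\subseteq T$.*

*(ii) If $q\rho<1$ and the closure of $X$ lies in the interior of $T$, then $T$ has a bounded linear IRW.*

For convexly growing quantities, the worst case is the loop that stops with probability $1/N$ after each iteration.

**Corollary 1** (Proof in Appendix A). *Let $\ell$ be an affine function such that $u_j=\ell(x_j)$ is a non-decreasing convex sequence. Then*
$$\sup_X\ell=\sum_{j\ge1}(1-q)\,q^{j-1}u_j .$$

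Theorem 1(i) and Corollary 1 also hold for real $N\ge2$, with the same proofs.

**Theorem 2** (Threshold, Proof in Appendix A). *If $\rho<N/(N-1)$, then some bounded target has a bounded linear IRW. If $\rho>N/(N-1)$, then no bounded target has an IRW with convex sets.*

At the threshold, the total growth is $\rho^N=(1-1/N)^{-N}$, which tends to $e$.

**Example 2.** *For the scaling loop, the supremum in Corollary 1 is $\rho/(N-(N-1)\rho)$ if $\rho<N/(N-1)$, and is infinite otherwise. Take $\rho=1+a/N$ with $0<a<1$ and let $N\to\infty$. The program computes $e^a$, but the best bound that linear witnesses can prove is $1/(1-a)$.* □

## 4 POLYNOMIAL WITNESSES

Polynomial witnesses have no such threshold. Instead, their size increases with $\Lambda$.

### 4.1 Tight Bounds for Scaling Loops

***Problem Definition.*** Given a scaling loop, we ask for which $(d,k)$ some target $y\le B$ has a $(d,k)$-polynomial IRW.

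***Mathematical Tools.*** The upper boundary of a witness must grow by a factor of at least $\rho$ per iteration. It may grow much faster, and irregularly. Our first tool limits how long an algebraic curve can do this.

**Lemma 2** (Zero Estimate, Proof in Appendix B). *Let $P(t,y)\ne0$ be a real polynomial of degree at most $d\ge1$ in each variable. Let $(t_1,y_1),\dots,(t_n,y_n)$ be zeros of $P$, with integers $t_1<\dots<t_n$ and $y_j>0$, such that $y_{j+1}\ge e^{t_{j+1}-t_j}y_j$ for all $j<n$. Then $n<34(d+1)^2$.*

Our second tool shows that the order $d^2$ is attained. It is based on the polynomial
$$P(u,y)=1+\sum_{a=1}^{n}K^{-a^2}(u-a)^m y^a,\qquad m\text{ odd},\quad K=2^{m+1}.\tag{1}$$
As $u$ increases, the terms change sign one after another. At any time, only a few consecutive terms matter, and they make the positive root grow at rate $\Omega(m)$. This continues for time $n$, so degree $m+n$ buys logarithmic growth $\Omega(mn)$.

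**Lemma 3** (Envelope, Proof in Appendix C). *Let $m,n,\kappa$ be positive integers with $m$ odd. There is a function $\chi:[0,N]\to[1,2^{8mn\kappa}]$ with*
$$\chi(i+1)\ge e^{mn\kappa/(60N)}\chi(i)\qquad(0\le i\le N-1)$$
*and the following property. On $\{0\le i\le N,\ y\ge0\}$, the condition $y\le\chi(i)$ is a conjunction of $\kappa$ non-strict polynomial inequalities, each of degree at most $m$ in $i$ and at most $n$ in $y$.*

**Theorem 3** (Tight Bound, Proofs in Appendices B and C). *Consider a scaling loop with $1<\rho\le e$.*

*(i) If a target that is bounded from above has a $(d,k)$-polynomial IRW, then $68k(d+1)^2>\Lambda$.*

*(ii) If $d\ge2$, $k\ge4$ and $(k-3)d^2\ge480\Lambda$, then the target $y\le e^{1000(\Lambda+1)}$ has an explicitly bounded $(d,k)$-polynomial IRW.*

Thus, from degree two onwards, only the number of template coefficients matters, up to a constant factor. We have not optimized the constants.

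### 4.2 General Counting Loops

**Theorem 4** (General Bounds, Proofs in Appendices B and C). *There is an absolute constant $c_0$ such that every counting loop on $\mathbb R^r$ satisfies the following.*

*(i) If $\rho>1$ and a bounded target has a $(d,k)$-polynomial IRW, then $N\min(1,\ln\rho)\le(2kd)^{c_0r}$.*

*(ii) If $d\ge3$, $k\ge4$ and $kd^2\ge c_0(1+\Lambda)$, then some bounded target has an explicitly bounded $(d,k)$-polynomial IRW.*

This yields a dichotomy for fixed $F$ and $x_0$. If $\rho\le1$, a single template proves some bound for every $N$. If $\rho>1$, the template must grow as a power of $N$.

**Remark 1.** *The proofs of Theorems 3(i) and 4(i) ignore the ranking function and use only integer values of $i$. They also allow arbitrary Boolean combinations of the $k$ inequalities. Hence, lexicographic rankings, integer counters and disjunctive templates do not avoid these bounds.*

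## 5 CONSEQUENCES FOR SYNTHESIS

***The Benchmark `sum`.*** This program of Asadi et al. starts from $s=0$, $i=1$ and an arbitrary $n$. It runs $(s,i):=(s+i,i+1)$ while $i\le n$, and its target is $50005000\le s\le60505500$. They handle it with a quadratic witness and remark that polynomial reasoning is needed. We can now prove that remark.

Suppose a linear IRW exists, and let $N$ be the value of $n$ in its initial state. The run from that state reaches the target, so $N\ge10^4$. The slice $n=N$ of the polyhedron at the loop head is a convex inductive set of a counting loop with counter $i-1$. Corollary 1, applied to $u_j=j(j+1)/2$, shows that it has exiting points with $s$ arbitrarily close to $N^2\ge10^8$. These miss the target, a contradiction. So no linear IRW exists, for any $k$.

***An Exponential Lower Bound.*** The scaling loop with $\rho=2$ has size $O(\log N)$. A template for its loop head has $k(d+1)(d+2)/2$ unknown coefficients. By Theorem 3(i), more than $N/200$ unknowns are needed for any target $y\le B$, however large $B$ is.

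***The Cost of Boundedness.*** The completeness statements of Asadi et al. for polynomial targets assume bounded witnesses. Their Remark 2 argues that this matters little, because a bounded witness always exists. That is true of unrestricted witnesses, but it can change the template drastically. For the doubling loop with target $y\ge1$, the set $\{i\le N,\ y\ge1\}$ gives a linear IRW with $k=2$ for every $N$. By Theorem 3(i), every *bounded* IRW for this target needs more than $N/200$ coefficients.

## 6 RELATED WORKS

***Polyhedral Invariants.*** Monniaux [2019; 2026] proves that the existence of polyhedral invariants is undecidable, and Fijalkow et al. [2025] study semilinear invariants. The view of spurious states as mixtures of true ones appears in Monniaux's reductions, which are designed to filter them out. Theorem 1 identifies all such mixtures for counting loops.

***Loops with Exponential Behavior.*** Abstract acceleration [Jeannet et al. 2014] bounds linear loops through matrix powers, avoiding inductive reasoning. Feret [2005] introduces a dedicated domain for variables that grow geometrically with a clock. Almagor et al. [2018] use invariants that involve real exponentiation. Theorems 2–4 quantify what is lost without such devices. D'Costa et al. [2022] bound the time needed to escape a given compact semialgebraic set, whereas we bound the size of an unknown inductive set. We know of no earlier matching bounds on template size for IRWs.

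***Random Stopping.*** Admissibility is a variant of the "new better than used in expectation" property from reliability theory. The extremality of the geometric law in Corollary 1 is the discrete form of a classical inequality for that class [Marshall and Proschan 1972]. Chatterjee and Doyen [2021] optimize over stopping times with a prescribed mean, without constraints on residual means.

***Real Zeros.*** For exactly geometric ordinates, Lemma 2 follows from the classical bound on real zeros of exponential polynomials [Pólya and Szegő 1976, Part V]. That bound does not cover arbitrary faster growth. The use of widely separated coefficients in (1) is borrowed from patchworking [Viro 2001].

## 7 CONCLUSION

For proving that a counting loop ends in some bounded set, the relevant parameter is total growth rather than path length. Linear witnesses tolerate growth up to about $e$. Polynomial witnesses for scaling loops with $\rho\le e$ need a number of coefficients proportional to the logarithm of the growth.

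We leave open the boundary case of Theorem 2 for general loops, the exact exponent in Theorem 4, and the additional cost of tight targets. Our upper bounds concern the existence of witnesses. We do not bound the degrees of the Positivstellensatz certificates that a solver would need to verify them.

## A PROOFS OF RESULTS IN SECTIONS 2 AND 3

**Proof of Lemma 1.** (i) States at `head` are not targets, so their unique successors lie in $\mathbf T^\diamond$. Every state of $\mathbf T^\diamond$ at `exit` is a target, because $f$ cannot decrease along the self-loop.

(ii) Take $f=N+1-i$ at `head`, $f=0$ at `exit`, and $\epsilon=1$. □

***A Tail Bound.*** For admissible $\tau$ and $j\ge1$, put $R_j=\sum_{l\ge j}\Pr(\tau\ge l)$. Admissibility says that $R_{j+1}\le(N-1)(R_j-R_{j+1})$, i.e. $R_{j+1}\le qR_j$. Moreover, $R_1=\Pr(\tau\ge1)+R_2\le N\Pr(\tau\ge1)$. Therefore
$$\mathbb E\tau=R_1\le N,\qquad R_j\le Nq^{j-1}.\tag{2}$$

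***An Inductive Polytope.*** Suppose $q\rho<1$, and choose $\sigma$ with $\max(1,\rho)<\sigma<1/q$. There is a norm on $V$ whose unit ball is a polytope and in which $\|M\|\le\sigma$. Since $(\sigma-1)(N-1)<1$, we can set $\beta=\|v\|/(1-(\sigma-1)(N-1))$ and
$$P_0=\{(i,x):\ 0\le i\le N,\ x\in x_0+V,\ \|x-x_0\|\le\beta i\}.$$
If $(i,x)\in P_0$ and $i\le N-1$, then $\|F(x)-x_0\|\le\sigma\beta i+\|v\|\le\beta(i+1)$. So $P_0$ is an inductive polytope.

**Proof of Theorem 1.** (i) Admissibility is a system of linear inequalities on the law of $\tau$, so $C$ is convex. It contains $z_0$. If $\tau$ is admissible and $\mathbb E\tau\le N-1$, then $\tau+1$ is admissible and $\mathbb Ez_{\tau+1}=G(\mathbb Ez_\tau)$. Hence $C$ is inductive.

Let $A$ be convex and inductive. We show that $\mathbb Ez_\tau\in A$ by induction on the maximum value of $\tau$. This is clear for $\tau=0$. Otherwise, let $\tau'$ have the law of $\tau-1$ conditioned on $\tau\ge1$. Then $\tau'$ is admissible, has a smaller maximum, and satisfies $\mathbb E\tau'\le N-1$. So $G(\mathbb Ez_{\tau'})\in A$, and
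$$\mathbb Ez_\tau=\Pr(\tau=0)\,z_0+\Pr(\tau\ge1)\,G(\mathbb Ez_{\tau'})\in A.$$
The statement about targets follows from Lemma 1, since $C\subseteq\{i\le N\}$ by (2).

(ii) Starting from $P_0$, define
$$P_{n+1}=\operatorname{conv}\big(\{z_0\}\cup G(P_n\cap\{i\le N-1\})\big).$$
By induction, the $P_n$ form a decreasing sequence of inductive polytopes.

Take $z^{(0)}\in P_n$ with $n\ge1$, and unfold it as
$$z^{(j)}=(1-\alpha_j)z_0+\alpha_jG(z^{(j+1)})\qquad(0\le j<n).$$
Here $\alpha_j\in[0,1]$, and $z^{(j)}=(i_j,x^{(j)})\in P_{n-j}$ has $i_j\le N-1$ for $j\ge1$. Put $s_j=\alpha_0\cdots\alpha_{j-1}$ and $Q_j=s_j(i_j+1)$. Since $i_j=\alpha_j(i_{j+1}+1)$, we have $Q_1=i_0\le N$ and $Q_{j+1}=s_ji_j\le qQ_j$ for $j\ge1$. Thus $s_n\le Q_n\le Nq^{n-1}$.

Now replace $z^{(n)}$ by $z_0$ in the unfolding. No counter increases, so the resulting point lies in $C$. It differs from $z^{(0)}$ by $s_n\cdot(i_n,M^n(x^{(n)}-x_0))$, which is $O((q\sigma)^n)$. Hence $\bigcap_nP_n\subseteq\overline C$.

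Since $C$ is convex and contains $z_N$, every point of $\overline C$ with $i\ge N-1$ is a limit of points of $C$ with $i>N-1$. So the decreasing compact sets $P_n\cap\{i\ge N-1\}$ have their intersection inside $\mathbb R\times\overline X$. One of them therefore lies in the open set $\mathbb R\times\operatorname{int}T$, and Lemma 1(ii) applies. □

**Proof of Corollary 1.** Let $\delta_1=u_1-u_0$ and $\delta_j=u_j-2u_{j-1}+u_{j-2}$ for $j\ge2$. These are non-negative, and summation by parts gives $\mathbb Eu_\tau=u_0+\sum_{j\ge1}R_j\delta_j$.

The geometric variable $\gamma$ with $\Pr(\gamma\ge j)=q^{j-1}$ attains equality throughout (2). So $\mathbb Eu_\tau\le\mathbb Eu_\gamma$ for admissible $\tau$. Conversely, $\min(\gamma,n)$ is admissible and has mean above $N-1$ for large $n$. Monotone convergence completes the proof. □

**Lemma 4.** *If $\rho>1$, there are $\mu\in\mathbb C$ with $|\mu|=\rho$ and an affine map $\eta:x_0+V\to\mathbb C$ such that $\eta(x_0)=1$ and $\eta\circ F=\mu\eta$.*

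PROOF. Take a non-zero linear map $w:V\to\mathbb C$ with $w\circ M=\mu w$ and $|\mu|=\rho$. The vectors $M^jv$ span $V$, so $w(v)\ne0$. Scale $w$ so that $w(v)=\mu-1$, and let $\eta(x)=1+w(x-x_0)$. The claim follows from $F(x)-x_0=v+M(x-x_0)$. □

**Proof of Theorem 2.** For the first claim, apply Lemma 1(ii) to $P_0$ and $P_0\cap\{i\ge N-1\}$.

For the second, let $A$ be convex and inductive, and let $S=\{x\in x_0+V:(N,x)\in A\}$. It suffices to show that $S$ is unbounded. We have $x_N\in S$. If $x\in S$, then $(N-1,(1-q)x_0+qx)\in A$ by convexity, so $F((1-q)x_0+qx)\in S$.

Thus $\eta(S)$ contains $\mu^N$ and is closed under $\zeta\mapsto\mu(1-q)+\mu q\zeta$. Since $|\mu q|>1$, it is unbounded unless $\mu^N$ is the fixed point of this map. That would mean
$$0=(N-1)\mu^N-N\mu^{N-1}+1=(\mu-1)\Big((N-1)\mu^{N-1}-\sum_{j=0}^{N-2}\mu^j\Big).$$
For $|\mu|>1$, both factors are non-zero, the second by the triangle inequality. □

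## B PROOFS OF THE LOWER BOUNDS IN SECTION 4

**Proof of Lemma 2.** Put $D=d+1$ and suppose $n\ge34D^2$. Among the $t_j$, choose blocks $B_0,\dots,B_d$ from left to right, each with $D$ elements, skipping $33D$ elements between consecutive blocks. Points of different blocks are more than $33D$ apart.

Write $P=\sum_{b=0}^dp_b(t)y^b$ and $J=\{b:p_b\ne0\}$. We will find $b\in J$ and a point of $B_b$ at which the $b$-th term outweighs all the others together.

*Step 1. Estimating the coefficients.* For $b\in J$, define
$$\Omega_b(t)=\prod_{s\in B_b}(4D+|t-s|),\qquad m_b=\max_{s\in B_b}\frac{|p_b(s)|}{\prod_{s'\in B_b\setminus\{s\}}|s-s'|},$$
and let $s_b$ attain the maximum. Note that $m_b>0$, since $\deg p_b<D$. The function $\ln\Omega_b$ is $\frac14$-Lipschitz. Lagrange interpolation gives
$$|p_b(t)|\le m_b\sum_{s\in B_b}\prod_{s'\ne s}|t-s'|\le m_b\Omega_b(t)\qquad(t\in\mathbb R).\tag{3}$$

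Let $B_b$ have $a$ points to the left of $s_b$ and $a'$ to the right, so $a+a'=d$. On each side, the $j$-th nearest point is at distance at least $j$. Hence
$$\frac{m_b\Omega_b(s_b)}{|p_b(s_b)|}=4D\prod_{s'\ne s_b}\Big(1+\frac{4D}{|s_b-s'|}\Big)\le4D\binom{4D+a}{a}\binom{4D+a'}{a'}\le2^{10D}.\tag{4}$$

*Step 2. Comparing the terms.* Choose $h:\mathbb R\to\mathbb R$ with $h(t_j)=\ln y_j$ and $h(t')-h(t)\ge t'-t$ for $t'\ge t$. Put
$$H_b=\ln m_b+\ln\Omega_b+b\,h.$$
For $a\in J$ other than the largest, let $a^+$ be the next element of $J$. Let $E_a=H_{a^+}-H_a$, and let $\theta_a$ be the midpoint of $s_a$ and $s_{a^+}$. Then $E_a(t')-E_a(t)\ge(t'-t)/2$ for $t'\ge t$.

Define $\pi(b)=\sum_{a\in J,\,a<b}E_a(\theta_a)$, and fix $b\in J$ maximizing $\pi$. For $a\ge b$ we have $\theta_a\ge s_b+16D$, so $E_a(s_b)\le E_a(\theta_a)-8D$. For $a<b$ we have $\theta_a\le s_b-16D$, so $E_a(s_b)\ge E_a(\theta_a)+8D$. Telescoping in either direction gives, for every $b'\in J\setminus\{b\}$,
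$$H_{b'}(s_b)-H_b(s_b)\le\pi(b')-\pi(b)-8D\le-8D.$$

*Step 3. The contradiction.* Evaluate $P$ at the given zero with abscissa $s_b$. By (4), the $b$-th term has absolute value at least $2^{-10D}e^{H_b(s_b)}$. By (3) and Step 2, the other terms have total absolute value at most $d\,e^{-8D}e^{H_b(s_b)}$. Since $d\,e^{-8D}<e^{-7D}<2^{-10D}$, the sum is not zero. □

**Lemma 5.** *Let $W\subseteq\mathbb R^2$ be a Boolean combination of $k$ polynomial inequalities of degree at most $d$, and let $\varphi(i)=\sup\{y:(i,y)\in W\}$. Suppose that $\varphi(0),\dots,\varphi(N)$ are positive and finite, and that $\varphi(i+1)\ge\rho\varphi(i)$ for $i=0,\dots,N-1$, where $\rho>1$. Then $N\min(1,\ln\rho)<68k(d+1)^2$.*

PROOF. Each point $(i,\varphi(i))$ is on the boundary of $W$, so some non-zero defining polynomial $P$ vanishes there. Let $\lambda=\min(1,\ln\rho)$ and $L=\lceil1/\lambda\rceil\le2/\lambda$.

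Consider the points $(t,\varphi(Lt))$ for $t=0,\dots,\lfloor N/L\rfloor$. There are more than $N\lambda/2$ of them, and their ordinates grow by a factor of at least $e$ per step. By Lemma 2, each of the at most $k$ non-zero polynomials $P(Lt,y)$ vanishes at fewer than $34(d+1)^2$ of them. □

**Proof of Theorem 3(i).** Let $W$ be the set at `head`, and let $B$ bound the target from above. For integers $0\le i\le N$, Lemma 1(i) gives $\rho^i\le\varphi(i)\le\rho^{i-N}B$. It also gives $\varphi(i+1)\ge\rho\varphi(i)$ for $i<N$. Apply Lemma 5. □

**Proof of Theorem 4(i).** Let $A$ be the set at `head`, take $\eta$ from Lemma 4, and put
$$W=\{(i,|\eta(x)|^2):(i,x)\in A,\ x\in x_0+V\}.$$
Each iteration multiplies $|\eta|^2$ by $\rho^2$, and $|\eta|$ is bounded on the part of the target in $x_0+V$. As in the previous proof, $\varphi$ satisfies the hypotheses of Lemma 5.

We use quantifier elimination in the following form [Basu et al. 2006, Theorem 14.16]. A formula with two free variables, one block of at most $r$ existential quantifiers, and $s$ real polynomials of degree at most $\delta\ge2$ is equivalent to a quantifier-free formula with $(s\delta)^{O(r)}$ polynomials of degree $\delta^{O(r)}$.

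After parametrizing $x_0+V$, this applies to $W$ with $s=k+1$ and $\delta=2d$. Lemma 5 then gives the bound. □

## C PROOFS OF THE UPPER BOUNDS IN SECTION 4

**Proof of Lemma 3.** Let $P$ and $K$ be as in (1).

*Step 1. The positive root.* For $u<n$, let $b=\max(0,\lfloor u\rfloor)$. For $y>0$, the terms of $P$ with index $a\le b$, including the constant term with index $0$, are non-negative. The others are negative. So $y^{-b}P(u,y)$ has negative derivative in $y$, and $P(u,\cdot)$ has a unique positive root $\varphi(u)$. This root is simple, so it depends smoothly on $u$. For $u\ge n$, put $\varphi(u)=\infty$. For all $u$ and all $y\ge0$, we then have $P(u,y)\ge0$ if and only if $y\le\varphi(u)$.

We prove three facts:

(a) $(\ln\varphi)'\ge m/60$ on $[-1,n)$;

(b) $\varphi\le K^{2n}$ on $[-1,n-1]$;

(c) $\varphi(-t)>(1+t)^{-m}$ for $t\ge0$.

*Step 2. Few terms matter.* Fix $u\in[-1,n)$ and $y=\varphi(u)$. Let $r_a=K^{-a^2}y^a$, so that $r_{a+1}/r_a=yK^{-2a-1}$. The absolute values of the terms of $P$ are $w_0=1$ and $w_a=|u-a|^mr_a$ for $1\le a\le n$. Set $w_a=0$ for $a>n$. Since $P(u,y)=0$, we can write
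$$Z=\sum_{a\le b}w_a=\sum_{a>b}w_a.$$

First, suppose $b+2\le n$. We claim that $y<K^{2b+4}$. Otherwise $r_{a+1}\ge Kr_a$ for $a\le b+1$, and so for $0\le j\le b$,
$$w_{b-j}\le(j+1)^mK^{-j-2}r_{b+2}\le2^{-j}K^{-2}r_{b+2}.$$
Summing gives $Z<r_{b+2}\le w_{b+2}$, which is absurd. The claim implies
$$w_{a+1}\le2^myK^{-2a-1}w_a\le w_a/2\qquad(a\ge b+2).\tag{5}$$
The outer inequality is trivial when $b+2>n$.

Second, suppose $b\ge2$. We claim that $y>K^{2b-2}$. Otherwise $r_{a+1}\le r_a/K$ for $a\ge b-1$, and so for $j\ge0$,
$$w_{b+1+j}\le(j+1)^mK^{-j-2}r_{b-1}\le2^{-j}K^{-2}r_{b-1}.$$
Summing gives $Z<r_{b-1}\le w_{b-1}$, which is again absurd. The claim implies
$$w_{a-1}\le2^mK^{2a-1}y^{-1}w_a\le w_a/2\qquad(1\le a\le b-1).\tag{6}$$

*Step 3. Proof of (a)–(c).* By (5) and (6),
$$-y\,\partial_yP=bP-y\,\partial_yP=\sum_a|a-b|\,w_a\le4Z+6Z.$$
All terms of $\partial_uP$ are non-negative, because $m-1$ is even. Moreover, $b+2-u\le3$, and $w_{b+1}+w_{b+2}\ge Z/2$ by (5). Hence
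$$\partial_uP\ge m\,(w_{b+1}+w_{b+2})/3\ge mZ/6.$$
Since $(\ln\varphi)'=\partial_uP/(-y\,\partial_yP)$, this proves (a).

For $n\ge2$, fact (b) follows from the first claim in Step 2 and continuity. For $n=1$, it follows from $\varphi(u)=K/(1-u)^m$.

For (c), put $u=-t$ and $y=(1+t)^{-m}\le1$. Since $a+t\le a(1+t)$, the negative terms of $P$ have total absolute value at most $\sum_{a\ge1}K^{-a}a^m<1$. So $P(u,y)>0$.

*Step 4. Combining $\kappa$ copies.* For $u\in[-1,\kappa n-1]$, define
$$\psi(u)=\min_{0\le j<\kappa}K^{4nj}\varphi(u-jn).$$
Consider $u\in I_j=[jn-1,(j+1)n-1]$. By (b), the $j$-th term is at most $K^{4nj+2n}$. By (c), for $l\ge1$ the $(j+l)$-th term exceeds
$$K^{4n(j+l)}(2+nl)^{-m}\ge K^{4n(j+l)-2nl}\ge K^{4nj+2n}.$$
So on $I_j$ the minimum can be restricted to indices at most $j$, for which the argument of $\varphi$ is at least $-1$.

Given $u\le u'$ in $I_j$, apply (a) to the term that attains the minimum at $u'$. This gives $\psi(u')\ge e^{m(u'-u)/60}\psi(u)$. By chaining the intervals $I_j$, the inequality holds on the whole domain. Also, $\psi(-1)=\varphi(-1)>2^{-m}$ and $\psi\le K^{4n\kappa-2n}$.

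Finally, let $\chi(i)=2^m\psi(\kappa ni/N-1)$. It has the required growth, and $1\le\chi\le K^{4n\kappa}\le2^{8mn\kappa}$. For $y\ge0$, the condition $y\le\chi(i)$ is equivalent to
$$P\big(\kappa ni/N-1-jn,\ 2^{-m}K^{-4nj}y\big)\ge0\qquad(0\le j<\kappa).\qquad\square$$

**Proof of Theorem 3(ii).** Choose an odd $m\in[1,d-1]$ with $|m-d/2|\le1$, and let $n=d-m$ and $\kappa=k-3$. Then $mn\ge d^2/8$, so $mn\kappa\ge60\Lambda$.

While $mn\kappa>\max(1,180\Lambda)$, decrease $m$ by two, or $n$ or $\kappa$ by one, keeping them positive. Each step divides the product by at most three. We end with $60\Lambda\le mn\kappa\le\max(1,180\Lambda)$.

Lemma 3 now gives $\chi(i+1)\ge\rho\chi(i)$ and $1\le\chi\le B_0$, where $B_0=2^{8mn\kappa}\le e^{1000(\Lambda+1)}$. So the set $\{0\le i\le N,\ 0\le y\le\chi(i)\}$ is inductive. It is defined by the $\kappa$ inequalities of Lemma 3 together with
$$i(N-i)\ge0,\qquad y\ge0,\qquad i^2+y^2\le N^2+B_0^2.$$
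At `exit`, use these three inequalities and $y\le B_0$. Lemma 1(ii) completes the proof. □

**Proof of Theorem 4(ii).** The linear map $(\xi,s)\mapsto(M\xi+sv,s)$ on $V\times\mathbb R$ has spectral radius $\max(1,\rho)$. So there is a Euclidean norm in which its operator norm is at most $\max(1,\rho)e^{1/N}$, and we scale this norm so that $\|(0,1)\|=1$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^r$ onto $V$, and put $y(x)=\|(\Pi(x-x_0),1)\|^2$. This is a non-negative quadratic polynomial with $y(x_0)=1$. On $x_0+V$ it has bounded sublevel sets and satisfies $y(F(x))\le e^{2(\Lambda+1)/N}y(x)$.

As $d\ge3$, we can choose an odd $m$ and $n\ge1$ with $m+2n\le d$ and $mn=\Omega(d^2)$. Let $\kappa=k-3\ge k/4$. For a large enough $c_0$, we have $mn\kappa\ge120(\Lambda+1)$. By Lemma 3, the set
$$A=\{(i,x):\ 0\le i\le N,\ x\in x_0+V,\ y(x)\le\chi(i)\}$$
is bounded and inductive.

It is defined by $\kappa$ inequalities of degree at most $m+2n$ and three quadratic ones. These are $i(N-i)\ge0$, the inequality $-|(x-x_0)-\Pi(x-x_0)|^2\ge0$, and a ball containing $A$. Use that ball at `exit` and its projection as the target, and apply Lemma 1(ii). □
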